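# A short proof of the local order of convergence of the three-point Secant method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the convergence theorem for Tiruneh's three-point Secant method. For a three times continuously differentiable function, the method converges to a simple root from any three distinct points close enough to it. The order is exactly 1.83929… when the leading error constant is not zero. The main step is that the last three errors are the roots of an explicit cubic, whose constant term gives the next error. No series is substituted into the iteration formula, and no calculus of divided differences is needed. Examples show that the conditions on the starting points, the root and the error constant cannot be omitted.

## 1. Introduction

Methods for solving a non-linear equation $f(x)=0$ are commonly compared by their order of convergence at a simple root. Apart from degenerate cases, the Secant method has order 1.618. Muller's method reaches 1.839 by fitting a parabola to three points, but it may leave the real line (Muller, 1956). The three-point case of the method of Sidi (2008) has the same order and stays real.

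Tiruneh (2019) obtained a real three-point iteration by applying the Secant method to the slopes of chords. The main result of that paper is that the errors satisfy $e_{k+1}\sim Ce_ke_{k-1}e_{k-2}$ for an explicit constant $C$, and that the order is 1.83929. The argument substitutes truncated Taylor series into the iteration formula and then matches exponents. It does not estimate the discarded terms, and it assumes that the iteration is defined, converges and has an order.

The iteration turns out to coincide with an older one, in which a linear fraction is fitted to three points (Jarratt and Nudds, 1965). That method was used by Bus and Dekker (1975), treated through divided differences by Larkin (1980, 1981), and studied as hyperbolic iteration by Kahan (2009). These are the closest earlier works, and the order 1.839 is classical in that setting.

Passing from an error relation to an order is a separate task. Majorizing the errors gives a lower bound on the rate (Atkinson, 1989). The exact order comes from a perturbed linear recurrence for their logarithms (Ostrowski, 1960; Traub, 1964). Tan *et al.* (2025) discuss the distinction and give a detailed proof for the ordinary Secant method.

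The contribution of the present paper is a derivation of the exact error relation from the product of the roots of a cubic. The same line of algebra shows that the iteration does not divide by zero. The two classical ideas just mentioned then finish the proof. They are written out in full, so nothing beyond elementary calculus is quoted.

## 2. Method development

Let $a=x_{k-2}$, $b=x_{k-1}$ and $c=x_k$ be the three latest estimates of the root. The chords from the oldest point have slopes

$$m_b=\frac{f(b)-f(a)}{b-a},\qquad m_c=\frac{f(c)-f(a)}{c-a}.$$

The method draws the line $m=\mu+\nu y$ through the points $(f(b),m_b)$ and $(f(c),m_c)$. Its value $\mu$ at $y=0$ is used as the slope of the next chord:

$$x_{k+1}=a-\frac{f(a)}{\mu},\qquad \mu=m_c-f(c)\,\frac{m_c-m_b}{f(c)-f(b)}.\tag{1}$$

This is Equation (4) of Tiruneh (2019). The iteration stops if it lands on the root.

By the definition of the line,

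$$f(x)-f(a)=(x-a)\bigl(\mu+\nu f(x)\bigr)\qquad\text{for }x=a,b,c,\tag{2}$$

where the case $x=a$ reads $0=0$. Solved for $f(x)$, this is the linear fraction mentioned in the Introduction.

### *2.1 Proof of convergence*

Let $\alpha=1.83929\ldots$ be the root of $t^3=t^2+t+1$ between 1 and 2.

**Theorem.** *Let $f$ be real and three times continuously differentiable near $r$, with $f(r)=0$ and $f'(r)\ne0$. Put*

$$e_k=x_k-r,\qquad c_n=\frac{f^{(n)}(r)}{n!},\qquad C=\frac{c_2^2-c_1c_3}{c_1^2}.$$

*There is $\delta>0$ such that the following hold for all distinct real $x_0,x_1,x_2$ with $0<|x_i-r|\le\delta$.*

*(i) Every step is defined and real, and $|e_k|\le 2\delta\cdot2^{-\alpha^{k-2}}$. Thus the iteration stops at $r$ or converges to $r$.*

*(ii) If it does not stop, then $e_{k+1}/(e_ke_{k-1}e_{k-2})\to C$.*

*(iii) If $C\neq0$, it does not stop, and its order is exactly $\alpha$:*

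$$\lim_{k\to\infty}\frac{|e_{k+1}|}{|e_k|^{\alpha}}=|C|^{(\alpha-1)/2}.$$

**Proof.** Move the origin to the root, so that $r=0$ and $e_k=x_k$.

*Step 1. The exact error.* Let $a,b,c$ be distinct, with $f(a),f(b),f(c)$ distinct and non-zero. Let

$$p(x)=p_0+p_1x+p_2x^2$$

be the polynomial that agrees with $x/f(x)$ at $a,b,c$, and suppose that $p_0\neq0$.

Multiply Equation (2) by $p(x)$ and use $p(x)f(x)=x$ at the three points. This shows that the polynomial on the left below vanishes at $a,b,c$. Its degree is at most three and its $x^3$ coefficient is $\mu p_2$, so

$$\bigl[f(a)+\mu(x-a)\bigr]p(x)+x\bigl[\nu(x-a)-1\bigr]=\mu p_2\,(x-a)(x-b)(x-c).$$

Putting $x=0$ gives $(\mu a-f(a))\,p_0=\mu p_2\,abc$. Since $f(a)p_0\ne0$, this forces $\mu\neq0$. The step (1) is therefore defined, and division by $\mu p_0$ gives

$$\boxed{\,x_{k+1}=\frac{p_2}{p_0}\,abc\,}\tag{3}$$

*Step 2. The constant.* The function $f(x)/x=\int_0^1f'(tx)\,dt$ is twice continuously differentiable near 0, with Taylor polynomial $c_1+c_2x+c_3x^2$. Its reciprocal $h(x)=x/f(x)$ is therefore also twice continuously differentiable near 0, with

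$$h(0)=\frac1{c_1},\qquad \frac{h''(0)}{2h(0)}=\frac{c_2^2}{c_1^2}-\frac{c_3}{c_1}=C.$$

Since $h-p$ vanishes at $a,b,c$, Rolle's theorem gives $\xi$ and $\eta$ in the interval spanned by these points with

$$2p_2=h''(\xi),\qquad p_1=h'(\eta)-2p_2\eta,\qquad p_0=h(a)-p_1a-p_2a^2.$$

Reading from left to right, $2p_2\to h''(0)$, $p_1\to h'(0)$ and $p_0\to h(0)$. Thus

$$p_0\to\frac1{c_1}\ne0\quad\text{and}\quad\frac{p_2}{p_0}\to C\qquad\text{as }(a,b,c)\to(0,0,0).\tag{4}$$

*Step 3. Convergence.* Choose $\delta$ so small that $f$ is strictly monotone on $[-\delta,\delta]$ and that, for all distinct non-zero $a,b,c$ in this interval,

$$p_0\ne0,\qquad |p_2/p_0|\le\frac1{4\delta^2},\qquad\text{and}\quad p_2\ne0\ \text{ if }C\ne0.$$

This is possible by (4), and Step 1 then applies to every such triple. With $E_k=|x_k|/(2\delta)$, Equation (3) gives

$$E_{k+1}\le E_kE_{k-1}E_{k-2}.\tag{5}$$

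Each factor is at most $1/2$, so $x_{k+1}$ is strictly closer to 0 than each of $a,b,c$. Either it is the root, or $b,c,x_{k+1}$ is again a triple of distinct non-zero points of the interval. Hence every step is defined. If $C\neq0$, then $p_2\ne0$, and by (3) the root is never hit.

The bound $E_k\le2^{-\alpha^{k-2}}$ holds for $k=0,1,2$. It follows for later $k$ from (5) and $\alpha^3=\alpha^2+\alpha+1$. This proves (i), and (ii) now follows from (3) and (4).

*Step 4. The order.* Let $C\neq0$, and factor

$$t^3-t^2-t-1=(t-\alpha)\bigl(t^2+(\alpha-1)t+\alpha^{-1}\bigr)=(t-\alpha)(t-\bar\beta)(t-\beta).$$

Since $1<\alpha<2$, the quadratic has negative discriminant. So $\beta$ is not real, and $|\beta|^2=1/\alpha<1$. Put

$$u_k=\log\bigl(|C|^{1/2}|x_k|\bigr),\qquad s_k=u_{k+1}-\alpha u_k,\qquad z_k=s_{k+1}-\bar\beta s_k.$$

By the factorization and (ii),

$$z_{k+1}-\beta z_k=u_{k+3}-u_{k+2}-u_{k+1}-u_k=\log\left|\frac{x_{k+3}}{Cx_{k+2}x_{k+1}x_k}\right|\to0.$$

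If the left side has modulus at most $\varepsilon$ for $k\ge N$, then $|z_k|\le|\beta|^{k-N}|z_N|+\varepsilon/(1-|\beta|)$ for $k\ge N$. Hence $z_k\to0$. Since $\operatorname{Im}z_k=s_k\operatorname{Im}\beta$, it follows that

$$s_k=\log\frac{|x_{k+1}|}{|x_k|^\alpha}-\frac{\alpha-1}{2}\log|C|\to0,$$

which is (iii). ∎

### *2.2 Comparison with earlier arguments*

The series argument has to simplify a quotient of expansions in three variables, and its truncation needs further justification. By the theorem, when $C\ne0$ the retained product $e_ke_{k-1}e_{k-2}$ has size $|e_{k-2}|^{\alpha^3}$, where $\alpha^3\approx6.22$. A fourth-order term such as $e_{k-2}^4$ would dominate it, so such terms must be shown to cancel. Equation (3) is exact and leaves nothing to estimate.

An exact error formula can also be obtained with divided differences. For $r=0$ it reads

$$x_{k+1}=abc\;\frac{f[0,a,c]\,f[0,b,c]-f[0,c]\,f[0,a,b,c]}{f[a,c]\,f[b,c]-f(c)\,f[a,b,c]}.$$

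That route rewrites the iteration, extracts the three error factors, and uses the properties of divided differences up to the third order. Alternatively, one can first identify the step with a quotient of divided differences of $x/f$ and $1/f$, and then separate the pole of $1/f$ in the denominator. The idea of treating the root as a pole of $1/f$, which lies behind the function $h$ above, belongs to that approach (see Larkin, 1980, 1981).

Equation (3) is necessarily equivalent to these formulas, and the saving is in its derivation. It starts directly from the defining relation (2). One evaluation at $x=0$ then produces all three error factors and shows that the denominator $\mu$ is not zero. The only quantities left to estimate are the coefficients of one parabola.

## 3. Application examples

### *3.1 Regular cases*

Table 1 evaluates the constants for four of the test equations of Tiruneh (2019). In each case $C\neq0$, so the local order is exactly $\alpha$.

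Table 1. Error constants at simple roots.

| Function | Root | $c_1,\ c_2,\ c_3$ | $C$ | Limit in (iii) |
|---|---|---|---|---|
| $(x-1)^6-1$ | 2 | $6,\ 15,\ 20$ | $35/12$ | 1.567 |
| $(x-2)(x+2)^4$ | 2 | $256,\ 256,\ 96$ | $5/8$ | 0.821 |
| $\ln x$ | 1 | $1,\ -1/2,\ 1/3$ | $-1/12$ | 0.352 |
| $\arctan x$ | 0 | $1,\ 0,\ -1/3$ | $1/3$ | 0.631 |

### *3.2 Divergent and degenerate cases*

Step 1 is purely algebraic, so it also applies far from a root and at a multiple root. It shows that three conditions of the theorem are needed.

*The starting points must be close to the root.* The function $f(x)=x/(1+x^2)$ has a single root, which is simple. Here $p(x)=1+x^2$, and Equation (3) becomes

$$x_{k+1}=x_kx_{k-1}x_{k-2}.$$

From $2,3,4$ the iteration continues $24,288,\ldots$ and diverges. Every step is defined, because $f$ is positive and strictly decreasing for $x>1$. The remark in Tiruneh (2019) that the method always converges to the real root is therefore valid only locally. What holds globally is that the iterates, when defined, are real.

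*The root must be simple.* For $f(x)=x^2$ and distinct positive $a,b,c$,

$$p(x)=\frac{abc+(x-a)(x-b)(x-c)}{abc\,x},$$

and Equation (3) gives $1/x_{k+1}=1/a+1/b+1/c$. For every $\varepsilon>0$ this is satisfied by $x_k=\varepsilon\alpha^{-k}$, which converges only linearly.

*Part (iii) needs $C\ne0$.* For $f(x)=x/(1+x)$ one has $C=0$ and $p(x)=1+x$. The first step lands on the root.

## 4. Conclusion

The error of the three-point Secant method is exactly the product of the three previous errors and a ratio of two coefficients of an interpolating parabola. This follows by evaluating one cubic at the root. For a three times continuously differentiable function with a simple root, the identity gives local convergence and the error constant $C=(c_2^2-c_1c_3)/c_1^2$. When $C\ne0$, it also gives the exact order $\alpha=1.83929\ldots$, with asymptotic constant $|C|^{(\alpha-1)/2}$.
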